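# A Polylogarithmic Bound on the Average Cost of the Gilbert–Johnson–Keerthi Procedure for Randomly Placed Convex Objects in Three-Dimensional Space

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The distance procedure of Gilbert, Johnson, and Keerthi is analyzed, in exact arithmetic, for two compact convex objects of arbitrary shape. Their relative translation is uniformly distributed in a convex region of diameter $D$ which contains all colliding translations. In $R^3$, the expected number of iterations needed to find the distance within $\epsilon$, or to detect an intersection, is $O(\log^9(D/\epsilon))$ with an absolute constant. In each fixed higher dimension, a polylogarithmic bound holds with any prescribed probability less than one. For the expanding polytope algorithm, which also finds the penetration depth, the expected number is $O(\log(D/\epsilon))$ in each fixed dimension. An example attains this order.**

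## I. INTRODUCTION

Motion planners and physical simulators repeatedly ask how far apart two convex objects are. The usual tool is the procedure of Gilbert, Johnson, and Keerthi [12], called GJK below. Its authors placed pairs of polytopes at random and found that three to six iterations usually sufficed, regardless of shape and size. They also reported a specially built polygon on which the count is large, and they expected good convergence on general convex sets. In this paper we show that random placement alone makes the procedure fast, whatever the shapes may be.

The main result concerns the unmodified algorithm in $R^3$. If the relative translation is uniform in a convex region of diameter $D$ containing all colliding translations, the mean number of iterations for tolerance $\epsilon$ is $O(\log^9(D/\epsilon))$. The bound does not involve the number of vertices, the curvature, the aspect ratio, or the initial points. In every dimension we obtain a probability bound, which shows that at almost every separated position the error decreases faster than every power of the iteration number.

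GJK descends from the methods of Gilbert [10], Barr [4], and Wolfe [22], and may be viewed as a corrective Frank–Wolfe method [17]. Its use on curved objects is studied in [11]. For arbitrary convex sets, the classical estimate [10] gives an error $O(1/k)$ in the squared distance after $k$ iterations. Geometric rates are known for strongly convex sets [15] and for polytopes [14]. They depend on a curvature bound or on the pyramidal width, and these can be arbitrarily small. Pokutta [18] obtains $o(1/k)$ for the Frank–Wolfe method under a local sharpness condition. When the dimension grows, Wolfe's method can take exponentially many steps [7]. The ellipsoid method [13] has logarithmic dependence on the accuracy, but it says nothing about GJK.

Smoothed analysis [21] has been applied to Frank–Wolfe methods by making the points which generate a polytope random [19], [23]. Here the shapes are left untouched, and only $m$ numbers are random. The closest idea is the nondegeneracy of convex problems under almost every linear perturbation [8], which is a qualitative property. We know of no earlier published iteration bound for GJK, worst-case or average, which is uniform over convex shapes and smaller than every power of $1/\epsilon$.

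We also treat the negative distance of intersecting objects [6], for which [12] supplies only a bound. This is a nonconvex problem. Combinatorial algorithms for polytopes appear in [1], but the usual tool is van den Bergen's expanding polytope algorithm [5]. In $R^m$ it may need on the order of $\epsilon^{-(m-1)/2}$ iterations. Under the same random placement, we show that its mean count is logarithmic.

Two borrowed ideas enter the proofs. One is covering by Macbeath regions [16], [9], [3], which has been used for proximity data structures in [2]. The other is Radzik's analysis of the discrete Newton method by a product of two monotone quantities [20]. The new elements are a condition number of the position whose mean is small for every convex set, and estimates of how long a vertex can stay in the GJK simplex.

Section II describes the placement model and Section III gives two covering lemmas. Section IV states the algorithm and the main theorems, which are proved in Sections V–VII. Section VIII treats the negative distance.

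## II. OBJECT PLACEMENT AND DISTANCE

Let $K_1,K_2\subset R^m$, $m\ge2$, be nonempty compact convex sets, and put $K=K_1-K_2$. Write $h_K(u)=\max\{u\cdot z:z\in K\}$, and let $s_K(u)$ be any maximizing point. For polytopes with $M_1$ and $M_2$ vertices, $s_K(u)$ costs $O(M_1+M_2)$ operations [12]. Define

$$d(x)=\max\{u\cdot x-h_K(u):|u|=1\}.\tag{1}$$

This function is convex. For $x\notin K$ it is the distance between $K_1$ and $K_2+x$. For $x\in K$ it is minus the distance from $x$ to the boundary of $K$, which is the negative distance of the two objects.

Let $W\supset K$ be a compact convex set with nonempty interior and diameter $D$. *Throughout, the translation $x$ is uniformly distributed in $W$.* Unless stated otherwise, the tolerance satisfies $0<\epsilon\le D/2$. We put

$$L=\log_2(D/\epsilon)\ge1.$$

The letter $c$ denotes positive constants which depend only on $m$. Arithmetic is exact. Expectations $\mathbf E$ and probabilities are outer ones, so nothing need be assumed about how ties are broken.

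If $x$ instead has a density on $W$ bounded by $A/\operatorname{vol}W$, all bounds on expectations and failure probabilities are multiplied by $A$. Independent random orientations are covered by conditioning on them, provided $W$ always contains $K$.

## III. PRELIMINARIES

We work with the closed convex set

$$C=\{(y,t)\in R^{m+1}:y\in W,\ t\ge d(y)\}.$$

Its sections at heights $t\ge0$ are the spherical extensions of $K$, clipped to $W$. For a unit vector $u$, let

$$e_u(y)=h_K(u)-u\cdot y,\qquad \ell_u(y,t)=t+e_u(y).$$

Then $\min_u\ell_u(y,t)=t-d(y)$, so $\ell_u\ge0$ on $C$. If $z\in K$, then $(z,0)\in C$ and $0\le e_u(z)\le D$. The layer

$$C(\alpha)=\{q\in C:\ell_u(q)\le\alpha\text{ for some unit }u\}$$

has volume

$$\operatorname{vol}C(\alpha)=\alpha\operatorname{vol}W.\tag{2}$$

Let $\mathcal L$ be the family of all nonconstant affine functions which are nonnegative on $C$. They are positive on $\operatorname{int}C$. For $p\in\operatorname{int}C$, set

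$$S(p)=\{w:p+w\in C,\ p-w\in C\},\qquad Z(p)=p+\tfrac19\operatorname{int}S(p).$$

The compact set $p+S(p)$ is the Macbeath region of $p$. We call $Z(p)\subset\operatorname{int}C$ its *core*. The first lemma is a form of the standard covering argument [9], [3].

*Lemma 1:*

1) If $q\in Z(p)$ and $\ell\in\mathcal L$, then $\frac89\ell(p)\le\ell(q)\le\frac{10}9\ell(p)$.

2) Every set $P\subset\operatorname{int}C$ contains a countable family $\{\bar p_i\}$ with the following properties, where $Y_i=\bar p_i+\frac32S(\bar p_i)$. Each $p\in P$ can be assigned an index $i$ such that

$$p+S(p)\subset Y_i,\qquad \tfrac45\ell(\bar p_i)\le\ell(p)\le\tfrac54\ell(\bar p_i)\quad\text{for all }\ell\in\mathcal L.\tag{3}$$

Moreover,

$$\sum_i\operatorname{vol}Y_i\le14^{m+1}\operatorname{vol}\bigcup_{p\in P}Z(p).\tag{4}$$

*Lemma 2:* Let $Q,Q'\subset C$ be measurable and let $\sigma>0$. Suppose that for each $q\in Q$ there are $p\in\operatorname{int}C$ and $\ell\in\mathcal L$ with

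$$q\in p+S(p),\qquad Z(p)\subset Q',\qquad \ell(q)\le\sigma\ell(p).$$

Then $\operatorname{vol}Q\le c\,\sigma\operatorname{vol}Q'$.

Both lemmas are proved in Appendix I.

## IV. THE ALGORITHM AND ITS COST

We state the procedure of [12] with $x$ in place of the origin.

*Distance Algorithm:* Start from $k=0$ and a nonempty set $V_0\subset K$ of at most $m+1$ points.

1) Find the point $\nu_k$ of $\operatorname{co}V_k$ nearest to $x$ and set $d_k=|x-\nu_k|$. If $d_k=0$, stop.
2) Set $u_k=(x-\nu_k)/d_k$, $s_k=s_K(u_k)$, and $g_k=u_k\cdot(s_k-\nu_k)$. If $g_k\le\epsilon$, stop.
3) Choose an affinely independent set $\hat V_k\subset V_k$ such that $\nu_k$ is a convex combination of its points with positive coefficients. Set $V_{k+1}=\hat V_k\cup\{s_k\}$, increase $k$ by one, and return to step 1).

The set $\hat V_k$ is the one supplied by the Distance Subalgorithm of [12], and the test function used there is $d_kg_k$. A stop in step 1) certifies an intersection. Since $d_k-g_k=u_k\cdot x-h_K(u_k)$, we have

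$$d_k-g_k\le d(x)\le d_k,\qquad \ell_{u_k}(x,d(x))\le g_k.\tag{5}$$

Thus a stop in step 2) gives $d(x)$ within $\epsilon$.

Let $N_\epsilon(x)$ be the supremum of the stopping index over all choices of $V_0$, of the support points, and of the $\hat V_k$. In particular, $V_0$ may depend on $x$, as it does when the algorithm is initialized from the preceding point of a path.

*Theorem 1:* Let $m=3$, let $K\subset W$ be any nonempty compact convex set, and let $x$ be uniform in $W$. Then

$$\mathbf E\,N_\epsilon(x)\le c\,L^9,$$

where $c$ is an absolute constant.

*Theorem 2:* Let $m\ge2$ and let $K\subset R^m$ be any nonempty compact convex set.

1) If $x$ is uniform in $W$ and $0<\eta<1$, the probability that $N_\epsilon(x)>(cL^{m+2}/\eta)^{2^m}$ is at most $\eta$.

2) Let $\xi=2^{-m}/(m+5)$. For almost every $x\notin K$ there is $k_0$ such that every run with $\epsilon=0$ satisfies $d_k-d(x)\le\exp(-k^\xi)$ at each iteration $k\ge k_0$ which it reaches.

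For polytopes in $R^3$, Theorem 1 gives a mean cost of $O((M_1+M_2)L^9)$ operations. For integer data it also covers exact termination.

*Corollary 1:* Let $W=[-G,G]^3$ with $G\ge2$, and let $K=\operatorname{co}X$ for a set $X\subset W$ of integer points. Suppose that the initial points and support points are taken from $X$. For $x$ uniform in $W$, the algorithm with $\epsilon=0$ stops after an expected $O(\log^9G)$ iterations.

The corollary is proved in Appendix II.

## V. A CONDITION NUMBER FOR THE POSITION

Slow progress will be traced to support points which lie far behind earlier support planes, although those planes were nearly optimal for $x$. The following definition measures this without reference to a run.

A *chain* at $x$ of length $r$, $0\le r\le m-1$, consists of unit vectors $v_0,\dots,v_r$, numbers $\gamma_0,\dots,\gamma_r\in[\epsilon,D]$, and points $z_1,\dots,z_r\in K$ such that

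$$\ell_{v_j}(x,d(x))\le\gamma_j\quad(0\le j\le r),\qquad e_{v_j}(z_i)\le\gamma_j\quad(1\le i\le j\le r).\tag{6}$$

Its *value* is

$$\frac{\min_j\gamma_j}{\gamma_r}\prod_{i=0}^{r-1}\mu_i,\qquad \mu_i=\frac{e_{v_i}(z_{i+1})}{\gamma_i}.\tag{7}$$

Let $\kappa(x)$ be the supremum of the values of all chains at $x$. Chains of length zero give $\kappa(x)\ge1$.

*Lemma 3:* $\mathbf E\,\kappa(x)\le cL^{m+1}$.

*Proof:* Sort the chains into classes according to $r$ and the numbers

$$\alpha,\beta\in\{\epsilon,2\epsilon,4\epsilon,\dots\},\qquad\bar\mu_i\in\{1,2,4,\dots\}$$

determined by

$$\alpha\le\min_j\gamma_j<2\alpha,\qquad\beta\le\gamma_r<2\beta,\qquad\bar\mu_i\le\max\{1,\mu_i\}<2\bar\mu_i.$$

There are at most $m(L+1)^{m+1}$ classes. Fix one and put $\Gamma=(\alpha/\beta)\prod_i\bar\mu_i$. Its chains have value at most $2^m\Gamma$. It therefore suffices to show that $x$ has a chain in this class with probability at most $c/\Gamma$.

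For $0\le i\le r$, let $Q_i$ be the set of $q\in\operatorname{int}C$ for which some chain of the class, at any position, satisfies

$$\ell_{v_j}(q)<3\gamma_j\quad\text{for all }j\ge i.$$

These sets are open, and $Q_r\subset C(6\beta)$.

Let $i<r$ and $q\in Q_i$, and take a corresponding chain. Let $p$ be the midpoint of $q$ and $(z_{i+1},0)$. Then $p\in\operatorname{int}C$ and $q\in p+S(p)$. For $j>i$, (6) gives $\ell_{v_j}(p)<2\gamma_j$. Hence $Z(p)\subset Q_{i+1}$ by Lemma 1. Also

$$2\ell_{v_i}(p)=\ell_{v_i}(q)+\mu_i\gamma_i\ge(1+\mu_i/3)\,\ell_{v_i}(q)\ge\bar\mu_i\,\ell_{v_i}(q)/3.$$

Lemma 2 with $\sigma=6/\bar\mu_i$ yields $\operatorname{vol}Q_i\le(c/\bar\mu_i)\operatorname{vol}Q_{i+1}$. Combining these inequalities with (2),

$$\operatorname{vol}Q_0\le\frac{c\beta}{\prod_i\bar\mu_i}\operatorname{vol}W=\frac{c\alpha}{\Gamma}\operatorname{vol}W.$$

If $x\in\operatorname{int}W$ has a chain in the class, then (6) shows that $(x,d(x)+t)\in Q_0$ for $0<t\le\alpha$. By Fubini's theorem, the points $x$ over which $Q_0$ has a section of length at least $\alpha$ form a set of volume at most $(c/\Gamma)\operatorname{vol}W$. ∎

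## VI. THE LIFETIME OF THE VERTICES

In this section and the next, $x\in W$ and a run of the algorithm are fixed, and $\kappa=\kappa(x)$. An iteration is *active* if the algorithm does not stop there. All intervals below consist of active iterations, so $\epsilon<g_k\le D$ on them.

Give the point $s_k$ the label $k$, and write the initial points as $s_j$ with negative labels $j$. A point which is dropped and found again receives a new label. Let $B_k$ be the set of labels of $\hat V_k$, and write

$$\nu_k=\sum_{j\in B_k}\lambda_j^ks_j,\qquad e_k=e_{u_k}.$$

Since the $\lambda_j^k$ are positive, $u_k$ is orthogonal to the affine hull of $\hat V_k$. Hence $B_k$ has at most $m$ elements, and

$$e_k(s_j)=g_k\quad(j\in B_k),\qquad e_k(s_k)=0.\tag{8}$$

Testing the point $\nu_k+(d_kg_k/D^2)(s_k-\nu_k)$ gives the classical estimate [10] $d_{k+1}^2\le d_k^2(1-g_k^2/D^2)$. Therefore

$$d_k-d_{k+1}\ge d_kg_k^2/(2D^2)>0.\tag{9}$$

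It follows that $k\in B_{k+1}\subset B_k\cup\{k\}$. In particular, if $j\in B_l$ and $j<k\le l$, then $j\in B_k$.

For $k<l$ define

$$\delta(k,l)=u_k\cdot(\nu_l-\nu_k)=\sum_{j\in B_l}\lambda_j^l\,\bigl(g_k-e_k(s_j)\bigr).\tag{10}$$

By (8), the terms with $j\in B_k$ vanish. We shall also need

$$d_k-d_l\le\delta(k,l)\le(l-k+1)(d_k-d_l).\tag{11}$$

To see this, substitute $\nu_i=x-d_iu_i$ to obtain

$$\delta(k,l)=d_k-d_l+\tfrac12d_l|u_k-u_l|^2.$$

Since $\nu_i\in\operatorname{co}V_{i+1}$, we have $u_{i+1}\cdot(\nu_i-\nu_{i+1})\le0$. This is the same as $\frac12d_i|u_i-u_{i+1}|^2\le d_i-d_{i+1}$. The Cauchy–Schwarz inequality and $d_l\le d_i$ now give $\frac12d_l|u_k-u_l|^2\le(l-k)(d_k-d_l)$, which proves (11).

A set $A$ of labels *persists* on $[a,b]$ if $A\subset B_k$ for $a\le k\le b$. The next lemma limits the length of such an interval when the weight outside $A$ is matched by progress.

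*Lemma 4:* Let $A$ persist on $[a,b]$, and put $\Lambda_l=\sum_{j\in B_l\setminus A}\lambda_j^l$. Let $\tau\ge1$ be an integer and let $H\ge1$. Suppose that every block $[t,t+\tau]\subset[a,b]$ contains an iteration $l$ with

$$\Lambda_l\min_{t\le k\le t+\tau}g_k\le H\,(d_t-d_{t+\tau}).\tag{12}$$

Then $b-a\le20LH\tau$.

*Proof:* For $a\le l\le b$ put

$$\omega(l)=\max_{a\le k\le l}\frac{d_k-d_l}{g_k},\qquad \underline g(l)=\min_{a\le k\le l}g_k.$$

The first is nondecreasing and the second is nonincreasing. By (10) and (11), $d_k-d_l\le\Lambda_lg_k$, so $\omega(l)\le\Lambda_l$.

Let $t_0>a$ and $t_1=t_0+\lceil4H\rceil\tau\le b$. We claim that $\omega/\underline g$ at least doubles from $t_0$ to $t_1$. This is clear if $\underline g(t_1)\le\underline g(t_0)/2$. Otherwise (12) shows that $d_k$ decreases by at least $\omega(t_0)\underline g(t_0)/(2H)$ in each of the $\lceil4H\rceil$ blocks. Choosing $k\in[a,t_0]$ with $g_k=\underline g(t_0)$, we get

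$$\omega(t_1)\ge(d_{t_0}-d_{t_1})/\underline g(t_0)\ge2\omega(t_0).$$

By (9), $\omega/\underline g\ge d_a/(2D^2)$ at iteration $a+1$. It never exceeds $d_a/\epsilon^2$. Hence it doubles at most $2L+1$ times, and $b-a\le(2L+2)\lceil4H\rceil\tau\le20LH\tau$. ∎

For $0\le n\le m$, let $T_n$ be the supremum of $b-a$ over intervals on which at least $m-n$ labels persist. Put $T_n=0$ if there is no such interval. The $T_n$ are nondecreasing in $n$, and $T_0=0$ because $k\in B_{k+1}$. The stopping index is at most $T_m+1$.

*Lemma 5:* $T_1\le40L$, and for $2\le n\le m$,

$$T_n\le20L\,(T_{n-1}+1)\bigl[(T_{n-1}+2)+2^m\kappa\,(T_{n-2}+2)\bigr].\tag{13}$$

*Proof:* We proceed by induction on $n\ge1$, so that $T_{n-1}$ is finite. Let a set $A$ of $m-n$ labels persist on $[a,b]$. Put $\tau=T_{n-1}+1$ and take a block $[t,l]\subset[a,b]$ with $l=t+\tau$. Let $g$ be the least $g_k$ in the block, and let $\Delta=d_t-d_l$.

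The set $B_l\setminus A$ contains $l-1$. Let $k_0$ be its least element. Then $k_0\ge t$, since otherwise $A\cup\{k_0\}$ would persist on the whole block. For $k\in B_l\setminus A$, let $F_k$ be the sum of $\lambda_j^l$ over $j\in B_l$, $j\ge k$. The labels in $A$ are less than $a$, so $\Lambda_l=F_{k_0}$. By (8) and (10),

$$g_kF_k=\delta(k,l)+\sum_{j\in B_l,\,j>k}\lambda_j^l\,e_k(s_j)\le\delta(k,l)+\sum_{j\in B_l,\,j>k}F_j\,e_k(s_j).$$

This system is triangular, and back substitution gives

$$\Lambda_l\le\sum_{k_0<k_1<\dots<k_r}\frac{\delta(k_r,l)}{g_{k_r}}\prod_{i=0}^{r-1}\frac{e_{k_i}(s_{k_{i+1}})}{g_{k_i}}.\tag{14}$$

The sum is over all increasing sequences in $B_l$ which start at $k_0$. There are fewer than $2^m$ of them.

By (11), the term with $r=0$ is at most $(T_{n-1}+2)\Delta/g$. If $n=1$ there is no other term, and Lemma 4 with $\tau=1$, $H=2$ gives $T_1\le40L$.

Consider a term with $r\ge1$. By (5) and (8), the data $v_i=u_{k_i}$, $\gamma_i=g_{k_i}$, $z_i=s_{k_i}$ form a chain at $x$. By (7), the term is at most $\kappa\,\delta(k_r,l)/g$. The set $A\cup\{k_0,k_r\}$ persists on $[k_r+1,l]$, so $l-k_r-1\le T_{n-2}$. Thus (11) gives $\delta(k_r,l)\le(T_{n-2}+2)\Delta$.

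Hence (12) holds with $H$ equal to the bracket in (13), and Lemma 4 applies. ∎

*Proof of Theorem 2:* Lemma 5 gives $T_n+2\le c\kappa L(T_{n-1}+2)^2$. Therefore

$$N_\epsilon(x)\le(c\,\kappa(x)L)^{2^m}.$$

Result 1) follows from Lemma 3 and Markov's inequality.

For result 2), let $W$ be a ball containing $K$, and apply result 1) with $\epsilon_n=2^{-n}D$ and $\eta=n^{-2}$. By the Borel–Cantelli lemma, almost every $x\in W$ satisfies $N_{\epsilon_n}(x)\le(cn^{m+4})^{2^m}$ for all large $n$. If $x\notin K$, then (5) and the monotonicity of $d_k$ give

$$d_k-d(x)\le2^{-n}D\quad\text{whenever }k\ge(cn^{m+4})^{2^m}.$$

Taking the largest such $n$ gives the stated rate for large $k$. Countably many balls $W$ cover $R^m$. ∎

## VII. THE THREE-DIMENSIONAL CASE

Lemma 3 controls only the first moment of $\kappa$. To bound the mean of $N_\epsilon$, we need an estimate which is linear in $\kappa$. In $R^3$ this is possible because no vertex survives long, however badly $x$ is placed.

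*Lemma 6:* If $m=3$, then $T_2\le cL^3$ for every $x\in W$.

*Proof:* Let the label $o$ persist on $[a,b]$, and put $y_j=s_j-s_o$. For $a\le k<b$, let $\theta_k=\lambda_k^{k+1}$ be the weight with which $s_k$ enters. By (10), $\theta_kg_k=\delta(k,k+1)$. Hence (9) and (11) give

$$\theta_kg_k\le2(d_k-d_{k+1}),\qquad\frac{d_k\epsilon}{2D^2}\le\theta_k\le\frac{2d_k}{\epsilon}.\tag{15}$$

Put $T=T_1+1$, $n=\lfloor6L\rfloor+5$, and $\tau=(n+1)T$. We verify (12) for $A=\{o\}$ and $H=4$. Since $\tau\le cL^2$, Lemma 4 then gives the result.

Take a block $[t,t+\tau]\subset[a,b]$, and let $t'=t+T$. For $l\in[t',t+\tau]$, every label $j\in B_l\setminus\{o\}$ satisfies

$$j\ge l-T\ge t,\tag{16}$$

since two labels cannot persist for $T$ steps. Suppose that, for one such $l$, all these labels have $\lambda_j^l\le2\theta_j$. Then (15) gives

$$\Lambda_l\min_{t\le k\le t+\tau}g_k\le\sum_{j\in B_l\setminus\{o\}}2\theta_jg_j\le4(d_t-d_{t+\tau}),$$

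which is (12).

Assume, for a contradiction, that there is no such $l$. The newest label always has $\lambda_{l-1}^l=\theta_{l-1}$. So for every $l\in[t',t+\tau]$,

$$B_l=\{o,k,l-1\}\quad\text{with }k<l-1\text{ and }\lambda_k^l>2\theta_k.$$

Define

$$\Psi_l=\theta_k\,\theta_{l-1}\,|y_k\times y_{l-1}|.$$

Consider a step from $l$ to $l+1$ in this range. One of the labels $k$, $l-1$ is kept and the other is dropped. Call them $i$ and $j$, respectively. The line $J$ through $s_o$ and $s_i$ lies in the planes of both triangles. By the Pythagorean theorem,

$$d_l^2+\operatorname{dist}(\nu_l,J)^2=\operatorname{dist}(x,J)^2=d_{l+1}^2+\operatorname{dist}(\nu_{l+1},J)^2.$$

Since $d_{l+1}<d_l$, the near point moves away from $J$. After multiplication by $|y_i|$, this says

$$\theta_l\,|y_i\times y_l|\ge\lambda_j^l\,|y_i\times y_j|.$$

Therefore $\Psi_{l+1}\ge(\lambda_j^l/\theta_j)\Psi_l$. The factor is one if $j=l-1$, and it exceeds two if $j=k$. The second case occurs at least once in any $T$ consecutive steps, since otherwise $\{o,k\}$ would persist through them. Thus

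$$\Psi_{t+\tau}\ge2^n\,\Psi_{t'}.\tag{17}$$

It remains to bound $\Psi$. For $B_l=\{o,k,l-1\}$, (8) gives

$$u_k\cdot y_k=g_k,\qquad u_{l-1}\cdot y_k=0,\qquad u_{l-1}\cdot y_{l-1}=g_{l-1}.$$

So $|y_k|\ge\epsilon$, and $y_{l-1}$ is at distance at least $\epsilon$ from the span of $y_k$. Hence $\epsilon^2\le|y_k\times y_{l-1}|\le D^2$. The labels in $B_{t'}$ are less than $t'$. By (16), those in $B_{t+\tau}\setminus\{o\}$ are at least $t'$. Now (15) gives

$$\Psi_{t'}\ge\frac{d_{t'}^2\,\epsilon^4}{4D^4},\qquad\Psi_{t+\tau}\le\frac{4d_{t'}^2D^2}{\epsilon^2}.$$

Thus $\Psi_{t+\tau}/\Psi_{t'}\le2^{6L+4}<2^n$, which contradicts (17). ∎

*Proof of Theorem 1:* Insert $T_1\le40L$ and $T_2\le cL^3$ in (13) with $n=3$. For every $x\in W$,

$$N_\epsilon(x)\le cL^7+cL^5\kappa(x).$$

By Lemma 3, $\mathbf E\,\kappa\le cL^4$. ∎

## VIII. THE NEGATIVE DISTANCE

When the Distance Algorithm detects an intersection, the depth of penetration is still unknown. The expanding polytope algorithm [5] continues from the final simplex and keeps every support point. We state it in a form which applies at every position.

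*Expanding Polytope Algorithm:* Start from $k=0$ and any nonempty polytope $P_0\subset K$.

1) Find a unit vector $u_k$ which maximizes $u\cdot x-h_{P_k}(u)$, and call the maximum $d_k$.
2) Set $s_k=s_K(u_k)$ and $g_k=h_K(u_k)-h_{P_k}(u_k)$. If $g_k\le\epsilon$, stop.
3) Set $P_{k+1}=\operatorname{co}(P_k\cup\{s_k\})$, increase $k$ by one, and return to step 1).

If $x\in\operatorname{int}P_k$, then $u_k$ is the outward normal of a facet nearest to $x$. Relations (5) remain valid, so the algorithm returns $d(x)$ within $\epsilon$, whatever its sign. Let $N'_\epsilon(x)$ be the supremum of the stopping index over all runs. It counts iterations, and does not include the work of maintaining $P_k$.

*Theorem 3:* Let $m\ge2$, let $K\subset W$ be any nonempty compact convex set, and let $x$ be uniform in $W$. Then

$$\mathbf E\,N'_\epsilon(x)\le3\cdot14^{m+1}\lceil L\rceil.$$

When $K$ has interior points, the choice $W=K$ gives the average over the intersecting placements alone.

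*Proof:* Fix $\alpha>0$, and consider the iterations with $\alpha<g_k\le2\alpha$. Since $\lceil L\rceil$ such ranges cover $(\epsilon,D]$, it suffices to bound their mean number by $3\cdot14^{m+1}$.

Apply Lemma 1 to $P=C(5\alpha/4)\cap\operatorname{int}C$. The cores of its points lie in $C(25\alpha/18)$. By (2) and (4),

$$\sum_i\operatorname{vol}Y_i\le\tfrac{25}{18}\,14^{m+1}\alpha\operatorname{vol}W.\tag{18}$$

Let $x\in\operatorname{int}W$ and $q=(x,d(x)+t)$, where $0<t\le\alpha/2$. For each iteration $k$ under consideration, let $p_k$ be the midpoint of $q$ and $(s_k,0)$. Then $q\in p_k+S(p_k)$. By (5),

$$2\ell_{u_k}(p_k)=\ell_{u_k}(q)\le g_k+\alpha/2\le\min\{3g_k/2,\ 5\alpha/2\}.$$

In particular, $p_k\in P$.

If $j<k$ are two such iterations, then $s_j\in P_k$, so $e_{u_k}(s_j)\ge g_k$. Hence

$$\ell_{u_k}(p_j)\ge\tfrac12\bigl(\ell_{u_k}(q)+g_k\bigr)\ge\tfrac53\,\ell_{u_k}(p_k).$$

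Since $5/3>(5/4)^2$, (3) shows that $p_j$ and $p_k$ are assigned different indices. The number of iterations considered is therefore at most the number of sets $Y_i$ which contain $q$. This holds for every run. Averaging over $t\in(0,\alpha/2]$ and $x\in W$, and using (18), gives the bound $\frac{25}9\,14^{m+1}$. ∎

An example shows that the order $L$ is attained and that the averaging is needed. Let $K=W$ be the unit ball, and let $P_0$ be an inscribed regular simplex.

First let $x\in\operatorname{int}P_0$, an event whose probability is positive and depends only on $m$. Write $g_k=1-\cos\phi_k$, and let $\psi_k$ be the least angle between two vertices of $P_k$. The vertices of the chosen facet make the angle $\phi_k$ with $s_k=u_k$, and no vertex makes a smaller one. Hence

$$\phi_k\ge\psi_k/2,\qquad\psi_{k+1}\ge\min\{\psi_k,\phi_k\}\ge\psi_k/2.$$

Since $\psi_0>\pi/2$, it follows that $g_k\ge2\phi_k^2/\pi^2\ge4^{-k}/8$. Every such run takes at least $\frac12\log_2(1/(8\epsilon))$ iterations.

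Now let $x=0$. The algorithm stops only when $P_k$ contains the concentric ball of radius $1-\epsilon$. The caps of angular radius $\arccos(1-\epsilon)$ about its vertices must then cover the sphere. This requires at least $c\,\epsilon^{-(m-1)/2}$ vertices.

## IX. CONCLUSION

For a uniformly random relative translation, GJK takes a polylogarithmic mean number of iterations on every pair of compact convex objects in $R^3$. The reason is that positions with a large condition number occupy little volume, and this is true for all shapes. The same covering argument gives the exact order, $\log(D/\epsilon)$, of the largest mean iteration count of the expanding polytope algorithm in each fixed dimension.

The results have limits. The exponent nine is not claimed to be sharp, and the constants are far too large to predict the counts observed in [12]. For GJK with $m\ge4$ we have proved a probability bound, but no polylogarithmic bound on the mean. Objects placed deliberately in exact contact form a set of probability zero and are not covered by the averages. Roundoff errors have not been considered.

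## APPENDIX I
## PROOFS OF LEMMAS 1 AND 2

Since $C$ is the intersection of the half-spaces $\ell\ge0$, $\ell\in\mathcal L$,

$$S(p)=\{w:|\ell(p+w)-\ell(p)|\le\ell(p)\text{ for all }\ell\in\mathcal L\}.\tag{19}$$

This gives result 1) of Lemma 1.

For result 2), take a maximal family of points $\bar p_i\in P$ with pairwise disjoint cores. It is countable because the cores are nonempty and open. The core of any $p\in P$ meets some $Z(\bar p_i)$. Result 1), applied at a common point, gives the inequalities in (3). The difference $\ell(p+w)-\ell(p)$ does not depend on $p$, so (19) yields $S(p)\subset\frac54S(\bar p_i)$. Hence

$$p-\bar p_i\in\tfrac19S(\bar p_i)+\tfrac19S(p)\subset\tfrac14S(\bar p_i),$$

and $p+S(p)\subset Y_i$. Finally, $\operatorname{vol}Y_i=(27/2)^{m+1}\operatorname{vol}Z(\bar p_i)$, and disjointness gives (4).

To prove Lemma 2, apply Lemma 1 to the set of points $p$ in the hypothesis. Put $\Omega_i=C\cap Y_i$. By (3), each $q\in Q$ lies in some $\Omega_i$ for which $\ell(q)\le\frac54\sigma\ell(\bar p_i)$, where $\ell$ is the function attached to $q$.

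Suppose $\sigma<1/2$. On the set

$$\Omega_i'=2\sigma\bar p_i+(1-2\sigma)\Omega_i\subset\Omega_i,$$

every $\ell\in\mathcal L$ is at least $2\sigma\ell(\bar p_i)$. Thus $q\in\Omega_i\setminus\Omega_i'$, a set of volume at most $2\sigma(m+1)\operatorname{vol}Y_i$. If $\sigma\ge1/2$, then $\Omega_i$ itself obeys this volume bound. Summing over $i$ and using (4) proves the lemma. ∎

## APPENDIX II
## PROOF OF COROLLARY 1

Put $\epsilon=G^{-23}$. Since $D=2\sqrt3\,G$, we have $L\le c\log G$. A run with tolerance zero stops by iteration $N_\epsilon(x)$ unless it reaches an iteration with $d_k>0$ and $0<g_k\le\epsilon$.

At such an iteration, take $z\in\hat V_k$. Let $w$ be the component of $s_k-z$ orthogonal to the affine hull of $\hat V_k$. Since $x-\nu_k$ is the corresponding component of $x-z$,

$$0<(x-z)\cdot w=d_kg_k\le D\epsilon.$$

The number $|w|^2$ is a ratio of positive integer Gram determinants, and the denominator is at most $D^4$. Hence $|w|\ge D^{-2}$, and $x$ is within $\epsilon D^3$ of a plane determined by $\hat V_k$ and $s_k$. There are at most $cG^{12}$ such planes. The probability of this event is therefore at most $c\,\epsilon\,G^{14}=cG^{-9}$.

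Because $d_k$ strictly decreases, no set $\hat V_k$ is repeated. Every run thus has at most $cG^9$ iterations, and the exceptional event contributes at most $c$ to the mean. Theorem 1 bounds the rest. ∎

## REFERENCES

[1] P. K. Agarwal, L. J. Guibas, S. Har-Peled, A. Rabinovitch, and M. Sharir, "Penetration depth of two convex polytopes in 3D," *Nordic J. Comput.*, vol. 7, pp. 227–240, 2000.

[2] S. Arya, G. D. da Fonseca, and D. M. Mount, "Approximate convex intersection detection with applications to width and Minkowski sums," in *Proc. European Symp. on Algorithms*, 2018.

[3] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, pp. 274–291, 1988.

[4] R. O. Barr, "An efficient computational procedure for a generalized quadratic programming problem," *SIAM J. Contr.*, vol. 7, pp. 415–429, 1969.

[5] G. van den Bergen, "Proximity queries and penetration depth computation on 3D game objects," in *Proc. Game Developers Conf.*, 2001.

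[6] S. A. Cameron and R. K. Culley, "Determining the minimum translational distance between two convex polyhedra," in *Proc. IEEE Int. Conf. on Robotics and Automation*, pp. 591–596, 1986.

[7] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.

[8] D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization," *Proc. Amer. Math. Soc.*, vol. 139, pp. 2519–2527, 2011.

[9] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, vol. 17, pp. 1–20, 1970.

[10] E. G. Gilbert, "An iterative procedure for computing the minimum of a quadratic form on a convex set," *SIAM J. Contr.*, vol. 4, pp. 61–80, 1966.

[11] E. G. Gilbert and C.-P. Foo, "Computing the distance between general convex objects in three-dimensional space," *IEEE Trans. Robotics Automat.*, vol. 6, pp. 53–61, 1990.

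[12] E. G. Gilbert, D. W. Johnson, and S. S. Keerthi, "A fast procedure for computing the distance between complex objects in three-dimensional space," *IEEE J. Robotics Automat.*, vol. 4, pp. 193–203, 1988.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

[14] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," in *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[15] E. S. Levitin and B. T. Polyak, "Constrained minimization methods," *USSR Comput. Math. Math. Phys.*, vol. 6, no. 5, pp. 1–50, 1966.

[16] A. M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. Math.*, vol. 56, pp. 269–293, 1952.

[17] L. Montaut, Q. Le Lidec, V. Petrik, J. Sivic, and J. Carpentier, "Collision detection accelerated: An optimization perspective," in *Proc. Robotics: Science and Systems*, 2022.

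[18] S. Pokutta, "Frank-Wolfe beyond 1/t convergence," arXiv:2604.28006, 2026.

[19] L. Rademacher and C. Shu, "The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes," arXiv:2009.12685, 2020.

[20] T. Radzik, "Newton's method for fractional combinatorial optimization," in *Proc. 33rd IEEE Symp. on Foundations of Computer Science*, pp. 659–669, 1992.

[21] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, pp. 385–463, 2004.

[22] P. Wolfe, "Finding the nearest point in a polytope," *Math. Programming*, vol. 11, pp. 128–149, 1976.

[23] "High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics," preprint, arXiv:2612.49211.
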